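# A Three-Quarters Threshold for Higher-Degree Voronoi Diagrams in PCA with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for PCA with outliers list the sets of $k$ points that can lie farthest from an $r$-dimensional subspace of $\mathbb R^d$. These sets index the cells of a higher-degree Voronoi diagram. We ask when this list is substantially shorter than the list of all $\binom nk$ subsets. There is a threshold $\kappa(r,d)$ such that the worst-case number of cells is $\Theta(n^k)$ for fixed $k\le\kappa$, and is smaller by a power of $n$ for fixed $k>\kappa$. We prove that $\kappa=(\tfrac34+o(1))\,r(d-r)$ when $1\ll r\ll d$, and we give bounds for all ranks. In particular, the diagram can have $n^{\Omega(d^2)}$ cells even when the number of outliers does not grow with $n$. All results are unconditional.

## 1 Introduction

Principal Component Analysis (PCA) fits a linear subspace to a point set by least squares. A few corrupted points can ruin the fit, so *PCA with Outliers* allows some points to be discarded:

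$$
\begin{aligned}
&\texttt{Input:}\quad X\subset\mathbb R^d,\ |X|=n,\quad 1\le r<d,\quad 1\le k<n\\
&\texttt{Output:}\quad \operatorname*{argmin}_{S,L}\ \sum_{x\in X\setminus S}\mathtt{dist}(x,L)^2\\
&\texttt{Subject to:}\quad \dim L=r,\quad S\subset X,\quad |S|\le k.
\end{aligned}\tag{1}
$$

For a given $L$, it is best to discard the $k$ farthest points. Call $S$ an *outlier set* if its points are strictly farther than all other points from some $r$-dimensional subspace.

Hashemian, Arvenaghi and Ardeshir-Larijani [1] list the outlier sets through a higher-degree Voronoi diagram and run PCA once per cell. Their premise is that geometry leaves far fewer than $\binom nk$ candidates, and they state a bound of $n^{d+O(1)}$. We determine how large $k$ must be for this premise to hold in the worst case.

**Our Results.** Let $\mathrm{cells}(n,k)$ be the largest number of outlier sets of size $k$ among $n$ points. Put
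$$D=r(d-r),\qquad \rho=\min\{r,d-r\}.$$
Here $D$ is the dimension of the space of candidate subspaces.

**Theorem 1.** *For all $1\le r<d$ there is an integer $\kappa=\kappa(r,d)$ with*
$$\frac34D-\frac{\rho^2}{8}-\frac32d\ \le\ \kappa\ \le\ \frac34D+\frac{\rho^2}{16}+\frac32d$$
*such that the following holds for fixed $k$ as $n\to\infty$.*

1. *If $k\le\kappa$, then $\mathrm{cells}(n,k)=\Theta(n^k)$.*
2. *If $k>\kappa$, then $\mathrm{cells}(n,k)$ is $\Omega(n^\kappa)$ and $O(n^{k-\delta})$ for some $\delta=\delta(k,r,d)>0$.*

Thus $\kappa/D\to3/4$ whenever $\rho\to\infty$ and $\rho=o(d)$. If we assume only $\rho\to\infty$, the ratio lies between $5/8-o(1)$ and $13/16+o(1)$.

Up to the threshold, no enumeration of the diagram can beat the $\binom nk$ candidates of brute force by more than a factor independent of $n$. For $r=\lfloor d/2\rfloor$, the number of cells reaches $n^{5d^2/32-O(d)}$. The bounds $n^{O(d)}$ and $n^{d+O(1)}$ stated in Sections 3 and 4 of [1] therefore fail for that diagram and that algorithm at general rank. The argument there treats bisectors as hyperplanes in $\mathbb R^d$, whereas they are hypersurfaces in a space of dimension $D$.

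### 1.1 Related works

Fomin, Golovach, Panolan and Simonov [2] enumerate $n^{O(d^2)}$ candidates. They also rule out time $f(d)N^{o(d)}$ on inputs of size $N$, assuming the Exponential Time Hypothesis. Approximation and fixed-parameter algorithms appear in [3]. We know of no published lower bound on the number of outlier sets whose exponent is superlinear in $d$.

Standard arguments suggest two values for the threshold.

- Counting sign patterns over a subspace and a radius gives $\kappa\le D+1$. This is essentially attained for $r=1$, since any $d-1$ members of a generic set of unit vectors form an outlier set.
- For $r=d-1$, outlier sets are cut from $X\cup(-X)$ by halfspaces. The Upper Bound Theorem [4] and the method of Clarkson and Shor [5] then give $\kappa\le\lfloor d/2\rfloor$, which is about $D/2$.

Theorem 1 shows that neither value is correct at intermediate ranks. Leroux and Rademacher [6] study $k$-sets and neighborliness for linear families of algebraic surfaces. Our separating surfaces are cylinders, which form a nonlinear family.

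Our construction uses the exponents in Strassen's degeneration of matrix multiplication to independent scalar products [7], which Kopparty, Moshkovitz and Zuiddam proved optimal [8]. Our upper bound uses a theorem of Pór [9], restated as Lemma 6. It also uses the idea behind the tropical dimension bounds of Bergman [10] and Bieri and Groves [11]. Ramsey's theorem was applied to a different neighborliness question by Averkov [12]. Finally, we need the following result.

**Proposition 1** (Erdős [13]). *Fix $k$ and $t$. Suppose that a $k$-uniform hypergraph on $n$ vertices has no $k$ disjoint vertex sets of size $t$ all of whose transversals are edges. Then it has $O(n^{k-1/t^{k-1}})$ edges.*

## 2 Notation

We write $[t]=\{1,\dots,t\}$ and $\sigma=d-\rho$, so that $D=\rho\sigma$. The set of $r$-dimensional linear subspaces of $\mathbb R^d$ is $\mathcal L_r(\mathbb R^d)$, and $P_L$ is the orthogonal projection onto $L$. Transposes of complex matrices are taken without conjugation. For a vector $\zeta$ with no zero entry, $\log|\zeta|$ is taken entrywise. A *transversal* of disjoint sets contains exactly one element of each.

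## 3 Voronoi diagrams

**Definition 1 (Cells).** The cell of $S\subset X$ is
$$V(S)=\{L\in\mathcal L_r(\mathbb R^d):\ \mathtt{dist}(x,L)>\mathtt{dist}(y,L)\ \text{ for all }x\in S,\ y\in X\setminus S\}.$$

Cells are open, and $S$ is an outlier set exactly when $V(S)\neq\emptyset$. The diagram of [1] also records the order of the inliers, so it has at least as many non-empty cells as ours.

**Definition 2 (Grids).** A *$(k,t)$-grid* consists of $k$ disjoint sets of $t$ points, called *parts*, such that every transversal is an outlier set of their union. We let $\kappa(r,d)$ be the largest $k$ for which $(k,t)$-grids exist for every $t\ge2$.

Pairwise non-parallel unit vectors form a $(1,t)$-grid, so $\kappa\ge1$. Section 5 shows that $\kappa$ is finite. Deleting a part of a grid leaves a grid.

**Lemma 1.** *Statements 1 and 2 of Theorem 1 hold for this $\kappa$.*

*Proof.* Let $k'=\min\{k,\kappa\}$ and $t=\lfloor(n-k)/k'\rfloor$. Take a $(k',t)$-grid and fix one subspace in the cell of each transversal. Add $k-k'$ points very far from all these subspaces, and fill up to $n$ points with points very near the origin. This gives $t^{k'}=\Omega(n^{k'})$ outlier sets of size $k$. Trivially there are at most $\binom nk$.

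If $k>\kappa$, there is a $t$ for which no $(k,t)$-grid exists. An outlier set remains one when other points are deleted, so Proposition 1 applies to the hypergraph of outlier sets. ∎

Every non-empty cell matters to problem (1), in the following sense.

**Lemma 2.** *Let $S$ be an outlier set of $X$ of size $k$. One can add $r(k+1)$ points so that $S$ becomes the only optimal set to discard.*

*Proof.* Choose $L\in V(S)$ with orthonormal basis $e_1,\dots,e_r$. Add the points $jMe_i$ for $i\in[r]$ and $j\in[k+1]$. The solution $(S,L)$ has a cost $c$ that does not depend on $M$.

Any solution $(S',L')$ of cost at most $c$ keeps a new point on each axis. Hence $\mathtt{dist}(e_i,L')\le\sqrt c/M$ for all $i$, and $L'\to L$ as $M\to\infty$. If $S'\cap X\ne S$, then $\sum_{x\in X\setminus S'}\mathtt{dist}(x,L)^2>c$. For large $M$ the same holds with $L'$ in place of $L$, a contradiction. ∎

## 4 Constructing Many Cells

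We first replace subspaces by matrices. Let $\varsigma=1$ if $\rho=d-r$, and $\varsigma=-1$ otherwise. A *test* is a function of $A\in\mathbb R^{\rho\times\sigma}$ of the form
$$f(A)=\varsigma\,\big(\|Au+v\|^2-\theta\big),\qquad u\in\mathbb R^\sigma\setminus\{0\},\quad v\in\mathbb R^\rho,\quad\theta>0.$$
We seek tests $f_{j,s}$, for $j\in[k]$ and $s\in[t]$, and matrices $A_\nu$, for $\nu\in[t]^k$, such that
$$f_{j,s}(A_\nu)>0\ \text{ if }s=\nu_j,\qquad f_{j,s}(A_\nu)<0\ \text{ if }s\ne\nu_j.\tag{2}$$

**Lemma 3.** *If (2) holds, then a $(k,t)$-grid exists.*

*Proof.* Rescale each test so that $\theta=1$. For $\eta>0$, associate with a test the vector $\tilde x=(u,\eta v)\in\mathbb R^d$. Associate with $A$ the $\rho$-dimensional subspace $E=\{(\eta A^Ty,y):y\in\mathbb R^\rho\}$. Then
$$\|P_E\tilde x\|^2=\eta^2(Au+v)^T(I+\eta^2AA^T)^{-1}(Au+v).$$
For small $\eta$, the number $\|P_E\tilde x\|^2-\eta^2$ has the sign of $\|Au+v\|^2-1$ for all our finitely many tests and matrices.

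If $\varsigma=1$, take $L=E^\perp$ and $x=\tilde x$. Then $\mathtt{dist}(x,L)^2-\eta^2$ has the sign of $f(A)$.

If $\varsigma=-1$, take $L=E$ and $x=\tilde x/\sqrt{\|\tilde x\|^2-\eta^2}$, which is defined for small $\eta$ because $u\ne0$. Then
$$\mathtt{dist}(x,L)^2-1=\frac{\eta^2-\|P_E\tilde x\|^2}{\|\tilde x\|^2-\eta^2}$$
has the sign of $f(A)$.

In both cases, (2) shows that the points are distinct and that every transversal is an outlier set. ∎

The next lemma is the usual parabola construction. It uses two dimensions for each part.

**Lemma 4.** *Fix $j$. Suppose there are a row $c$ and vectors $u',u''$ such that $e_c^TA_\nu u'=\nu_j$ and $e_c^TA_\nu u''=\nu_j^2$ for all $\nu$. Then there are tests $f_{j,1},\dots,f_{j,t}$ satisfying (2).*

*Proof.* Take $u=\varsigma(2su'-u'')$, $v=Me_c$ and $\theta=M^2+2M\varsigma(s^2-\frac12)$. We have $u\neq0$, since $e_c^TA_\nu u=\varsigma s^2$ when $\nu_j=s$. Moreover,
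$$f_{j,s}(A_\nu)=2M\big(\tfrac12-(\nu_j-s)^2\big)+\varsigma\|A_\nu u\|^2.$$
Any sufficiently large $M$ works. ∎

**Example (rank two).** Let $r=2$ and $d\ge5$, so that $\varsigma=-1$. Fill the first row of $A_\nu$ with $\nu_1,\dots,\nu_\sigma$. Fill the second row with $\lfloor\sigma/2\rfloor$ pairs $\epsilon\nu_j,\epsilon\nu_j^2$ for further indices $j$, and with a zero if $\sigma$ is odd. For small $\epsilon$, the tests $\frac12-\|Ae_j-se_1\|^2$ serve the first $\sigma$ parts, and Lemma 4 serves the rest. Hence $\kappa(2,d)\ge\lfloor3d/2\rfloor-3=\lfloor 3D/4\rfloor$.

In this example the norm supplies the squares for the first row, so those parts use only one dimension each. At general rank we need about $D/2$ such squares, far more than the number of columns. We obtain them from inner products between columns. Strassen's exponents make a single term dominate each inner product that we use.

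**Theorem 2.** $\kappa(r,d)\ge\frac34D-\frac18\rho^2-\frac32d$.

*Proof.* The bound is negative for $\rho\le2$, so assume $\rho\ge3$. Fix $t$. Implied constants below may depend on $d$ and $t$, but not on the small parameter $\epsilon>0$.

*Rows and columns.* Put $\ell=\lfloor\sigma/2\rfloor$. Label $\rho-2$ of the rows by a set $R$ of $\rho-2$ integers of smallest absolute value. Then
$$|c|<\ell\ \text{ for }c\in R,\qquad \sum_{c\in R}|c|=\lfloor(\rho-2)^2/4\rfloor.$$
The other two rows are *extra*. Name the columns $p_1,\dots,p_\ell,q_1,\dots,q_\ell$. If $\sigma$ is odd, the last column is zero. In row $c\in R$, write the entries as
$$p_i[c]=\epsilon^{\alpha(i,c)}P_{ic},\qquad q_l[c]=\epsilon^{\beta(l,c)}Q_{lc},$$
where
$$\alpha(i,c)=(c-i)^2+1,\qquad\beta(l,c)=2cl+7\ell^2.$$
We have $1\le\alpha\le4\ell^2<\beta$ and
$$\alpha(i,c)+\beta(l,c)=(c-i+l)^2+(2il-l^2+7\ell^2+1).\tag{3}$$
For fixed $i$ and $l$, this sum has its unique minimum at $c=i-l$.

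*The matrices.* Call $(i,l,c)$ *matched* if $c=i-l\in R$. Row $c$ has $\ell-|c|$ matched triples, and they involve disjoint pairs of variables $P_{ic},Q_{lc}$. We use the following linear coordinates on this row.

- The *main* coordinates are the $P_{ic}$ of the matched triples.
- The *slack* coordinates are the forms $Q_{lc}+\varsigma P_{ic}$ of the matched triples, together with the $2|c|$ unmatched variables. There are $\ell+|c|$ of them.

Pair up the slack coordinates within each row. Create one part for each main coordinate and one for each slack pair. Given $\nu$, define $A_\nu$ as follows.

1. If part $j$ belongs to a main coordinate, set that coordinate to $\nu_j$.
2. If part $j$ belongs to a slack pair, set the pair to $(\epsilon\nu_j,\epsilon\nu_j^2)$. Set unpaired slack coordinates to zero.
3. Use the first extra row to make each $p_i$ a unit vector, and the second to make each $q_l$ a unit vector. Set all other entries of the extra rows to zero.

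Step 3 is possible for small $\epsilon$, because all $P_{ic}$ and $Q_{lc}$ are $O(1)$ and all exponents are positive. The extra rows contribute nothing to $\langle p_i,q_l\rangle$.

*The tests.* Let part $j$ belong to the matched triple $(i,l,c)$, and abbreviate $\alpha=\alpha(i,c)$ and $\beta=\beta(l,c)$. Then $P_{ic}=\nu_j$ and $Q_{lc}=-\varsigma\nu_j+O(\epsilon)$. By (3) and $\alpha<\beta$,
$$\langle p_i,q_l\rangle=\epsilon^{\alpha+\beta}\big(-\varsigma\nu_j^2+O(\epsilon)\big),\qquad p_i[c]+q_l[c]=\epsilon^\alpha\big(\nu_j+O(\epsilon)\big).$$
Let $u$ select the sum of these two columns, so that $Au=p_i+q_l$. Put
$$v=2\varsigma s\,\epsilon^\beta e_c,\qquad\theta=2+\|v\|^2+2\varsigma\epsilon^{\alpha+\beta}\big(s^2-\tfrac12\big).$$
Expanding the norm gives
$$f_{j,s}(A_\nu)=2\epsilon^{\alpha+\beta}\big(\tfrac12-(\nu_j-s)^2+O(\epsilon)\big).$$
Fix $\epsilon$ so small that all these tests have $\theta>0$ and satisfy (2). Each slack pair now consists of two fixed linear forms in one row of $A$, so Lemma 4 provides the remaining tests.

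*The count.* The number of parts does not depend on $t$. It equals
$$\sum_{c\in R}\Big(\ell-|c|+\Big\lfloor\frac{\ell+|c|}2\Big\rfloor\Big)\ \ge\ \frac34(\rho-2)(\sigma-1)-\frac{(\rho-2)^2}8-\frac{\rho-2}2.$$
The right side is $\frac34D-\frac18\rho^2-\frac34\rho-\frac32\sigma+2$. Lemma 3 completes the proof. ∎

## 5 Optimality of the Constant

We show that, over the complex numbers, distances to a subspace depend linearly on about half of its parameters. We then prove that $p$ arbitrary parameters and $q$ linear parameters support fewer than $p+q/2$ parts. Taking $p\approx q\approx D/2$ gives the constant $3/4$.

**Definition 3.** A *$(p,q)$-family* in $\mathbb R^N$ is the set of real vectors of the form $\Phi(a)b$ with $a\in\mathbb C^p$ and $b\in\mathbb C^q$. Here $\Phi$ is a fixed $N\times q$ matrix of complex polynomials.

**Lemma 5.** *Let $h=\lfloor\rho/2\rfloor$ and $m=d-2h$. Let $p=hm$ if $\rho$ is even and $p=hm+d$ if $\rho$ is odd. Let $q=hm+\binom{h+1}2+2$. Some $(p,q)$-family contains $(\tau,P_{L^\perp})$ for all $\tau\in\mathbb R$ and all $L$ in a dense subset of $\mathcal L_r(\mathbb R^d)$.*

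*Proof.* Call complex matrices $(U,V,W)$, of sizes $d\times h$, $d\times h$ and $d\times m$, a *frame* if
$$U^TU=V^TV=0,\quad U^TV=I,\quad W^TU=W^TV=0,\quad W^TW=I.$$
Fix the frame in which $U$ and $V$ have columns $(e_{2i-1}\pm\sqrt{-1}\,e_{2i})/\sqrt2$, and $W$ consists of the remaining unit vectors. For $B,C\in\mathbb C^{m\times h}$, put
$$U_B=U+WB-\tfrac12VB^TB,\qquad W_B=W-VB^T,\qquad V'=V+W_BC-\tfrac12U_BC^TC.$$
Direct multiplication shows that $(U_B,V,W_B)$ is a frame, and then that $V'^TV'=0$ and $U_B^TV'=I$. Hence $P=U_BV'^T+V'U_B^T$ is a symmetric idempotent whose image is the column space of $(U_B,V')$. Expanding,
$$P=U_BV^T+VU_B^T+U_BC^TW_B^T+W_BCU_B^T-U_BYU_B^T,\qquad Y=C^TC.\tag{4}$$
If $Y$ is regarded as a free symmetric matrix, this is polynomial in $B$ and affine in $(C,Y)$.

The map $(B,C)\mapsto\operatorname{im}P$ is a morphism to the Grassmannian of $2h$-dimensional subspaces of $\mathbb C^d$. Its differential at zero is invertible, since to first order $(U_B,V')=(U+WB,V+WC)$. By Chevalley's theorem, its image contains a non-empty Zariski open set. It therefore contains the complexifications of a dense set of real subspaces $E$ of dimension $2h$. A symmetric idempotent is determined by its image, so $P_E$ has the form (4) for these $E$.

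If $\rho$ is odd, add a term $ww^T$ to (4), with $w\in\mathbb C^d$ as a further polynomial parameter. Taking $w$ to be a real unit vector orthogonal to $E$ gives a dense set of projections of rank $\rho$.

Finally, $P_{L^\perp}$ is either a projection of rank $\rho$ or the identity minus one. So we may take $a=B$ or $a=(B,w)$, and $b=(1,\tau,C,Y)$. ∎

The next lemma puts each part of a grid in a normal form. It is due to Pór [9, Theorem 1.3], and we include a short proof.

**Lemma 6.** *Let $N,\Lambda\ge2$ and $t$ be integers. Consider a sequence of vectors in $\mathbb R^N$, any $N$ of which are independent. If it is long enough in terms of $N,\Lambda,t$, then it has a subsequence $g_1,\dots,g_t$ with the following property. In a suitable basis, the coordinates $c_1(s),\dots,c_N(s)$ of $g_s$ are positive and satisfy*
$$\frac{c_{i+1}(s+1)}{c_i(s+1)}\ \ge\ \Lambda\,\frac{c_{i+1}(s)}{c_i(s)}\qquad(i<N,\ s<t).\tag{5}$$

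*Proof.* By Ramsey's theorem and a choice of orientation, we may assume that all increasing $N$-tuples have positive determinant.

Take an increasing $(N+2)$-tuple and $i<N$, and let $\alpha,\beta,\gamma,\delta$ be its entries in positions $i,\dots,i+3$. Write $[\alpha\beta]$ for the determinant obtained by deleting $\gamma$ and $\delta$, and similarly for the other pairs. Call the tuple *$i$-good* if
$$[\alpha\gamma][\beta\delta]\ge\Lambda[\alpha\beta][\gamma\delta].$$
By Ramsey's theorem again, we may assume that for each $i$ either all tuples are $i$-good or none is.

We show that some tuple is $i$-good. Work modulo the span of the first $i-1$ and last $N-i-1$ vectors. The other vectors then lie in a plane and have positive determinants in increasing order. After positive rescaling and a change of basis, they have the form $(1,y)$ with $y$ increasing. Goodness becomes
$$\frac{y_\gamma-y_\alpha}{y_\beta-y_\alpha}\cdot\frac{y_\delta-y_\beta}{y_\delta-y_\gamma}\ge\Lambda.$$
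Both factors are at least $1$. Among $2\Lambda+2$ values, the shortest gap between consecutive values has at least $\Lambda$ gaps on one side. Using it as $(\alpha,\beta)$ or as $(\gamma,\delta)$, with the other two values at the far end, makes one factor at least $\Lambda$. So all tuples are $i$-good.

Reserve the first $N-1$ vectors $u_1,\dots,u_{N-1}$ and the last $N-1$ vectors $v_2,\dots,v_N$. Define
$$c_i(g)=\det(u_1,\dots,u_{i-1},g,v_{i+1},\dots,v_N).$$
These linear forms are positive on every unreserved vector $g$. They are independent, because their values on $u_1,\dots,u_{N-1},g$ form a triangular matrix with positive diagonal. For consecutive unreserved vectors $g,g'$, inequality (5) is the $i$-goodness of $(u_1,\dots,u_i,g,g',v_{i+1},\dots,v_N)$. ∎

We next describe the possible sizes of the coordinates in a $(p,q)$-family. For a partition $\Pi$ of $[m]$, let $\mathcal B_\Pi\subset\mathbb R^m$ be the space of vectors whose entries sum to zero on each block.

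**Lemma 7.** *Let $\Psi(a)$ be an $m\times q$ matrix of polynomials of degree at most $\Delta$ in $a\in\mathbb C^p$. The vectors $\zeta=\Psi(a)b$ with no zero entry can be divided into at most $K$ classes, where $K$ depends only on $m,p,q,\Delta$, as follows. Each class has a partition $\Pi$ of $[m]$ into at most $q$ blocks and a set $G\subset\mathcal B_\Pi\cap\{-K,\dots,K\}^m$ such that:*

1. *the span of $G$ has codimension at most $p$ in $\mathcal B_\Pi$;*
2. *for each $\gamma\in G$, the number $\langle\gamma,\log|\zeta|\rangle$ varies by at most $K$ over the class.*

*Proof.* We use one observation twice: in a vanishing sum of $h$ non-zero complex numbers, the two largest moduli are within a factor $h$ of each other. All implied constants depend only on $m,p,q,\Delta$.

Fix a representation $(a,b)$ for each $\zeta$, and start with the partition into singletons. While there are more than $q$ blocks, choose $q+1$ rows of $\Psi(a)$ from distinct blocks and take a minimal dependent subset. No row is zero, so this subset has at least two rows. By Cramer's rule it gives a relation $\sum\pm U_i(a)\zeta_i=0$, where the $U_i$ are minors of $\Psi$ that do not vanish at $a$. The observation gives indices $i,i'$ in distinct blocks with
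$$\log|\zeta_i|-\log|\zeta_{i'}|=\log|U_{i'}(a)/U_i(a)|+O(1).\tag{6}$$
Record the vector $e_i-e_{i'}$ and the two minors, and merge the two blocks. At the end we have a partition $\Pi$, and the recorded vectors form a basis of $\mathcal B_\Pi$.

Take any $p+1$ recorded vectors $\beta_0,\dots,\beta_p$, and let $F_l/H_l$ be the ratio of minors attached to $\beta_l$. Consider the $(M+1)^{p+1}$ polynomials
$$\prod_lF_l^{\mu_l}H_l^{M-\mu_l},\qquad\mu\in\{0,\dots,M\}^{p+1}.$$
They lie in a space of dimension $O(M^p)$, so they are linearly dependent for some $M=O(1)$. Fix one dependence for each tuple of minors, independently of $a$.

Evaluate this dependence at $a$. The observation gives $\mu\ne\mu'$ such that $\sum_l(\mu_l-\mu'_l)\log|F_l(a)/H_l(a)|$ is within $O(1)$ of a constant determined by the dependence and by $\mu,\mu'$. Put $\gamma=\sum_l(\mu_l-\mu'_l)\beta_l$ into $G$.

The class of $\zeta$ is given by the recorded vectors, the positions of the minors, and all the pairs $\mu,\mu'$. There are $O(1)$ classes, and (6) gives property 2. Any $p+1$ basis vectors are dependent modulo the span of $G$, which gives property 1. ∎

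We now combine Lemmas 6 and 7. Selecting one point from a part requires two sign changes, which constrain the sizes of three coordinates. The linear parameters, in contrast, relate coordinates two at a time, as in (6).

**Theorem 3.** *Let $\mathcal Z\subset\mathbb R^N$ be a $(p,q)$-family, with $N\ge2$ and $k,q\ge1$. Suppose that for every $t$ there are vectors $g_{j,s}\in\mathbb R^N$ and $z_\nu\in\mathcal Z$, indexed by $j\in[k]$, $s\in[t]$ and $\nu\in[t]^k$, such that*
$$\langle g_{j,s},z_\nu\rangle<0\ \text{ if }s=\nu_j,\qquad\langle g_{j,s},z_\nu\rangle>0\ \text{ if }s\ne\nu_j.$$
*Then $k\le p+(q-1)/2$.*

*Proof.* The inequalities are strict, so we may perturb the $g_{j,s}$ into general position. Apply Lemma 6 to each part, with $\Lambda=3N^2$. For arbitrarily large $t$, we may then assume that $g_{j,s}=\sum_ic_{j,i}(s)e_{j,i}$ for some bases $(e_{j,i})_i$, with positive coefficients satisfying (5). From now on, we use only those $\nu$ whose entries are even and less than $t$.

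*Step 1: three coordinates for each part.* Fix $\nu$ and $j$. Put $s=\nu_j$ and $y_i(\cdot)=c_{j,i}(\cdot)\langle e_{j,i},z_\nu\rangle$. Each $y_i$ has constant sign, and $\sum_iy_i$ is negative at $s$ and positive at $s\pm1$.

Let $i_1$ index the most negative term at $s$. Let $i_0$ and $i_2$ index the largest positive terms at $s-1$ and $s+1$, respectively. Then
$$\Big|\frac{y_i(s)}{y_{i_1}(s)}\Big|\le N\ \text{ for all }i,\qquad\Big|\frac{y_{i_0}(s-1)}{y_{i_1}(s-1)}\Big|\ge\frac1N,\qquad\Big|\frac{y_{i_2}(s+1)}{y_{i_1}(s+1)}\Big|\ge\frac1N.\tag{7}$$
Since $\Lambda>N^2$, conditions (5) and (7) force $i_0<i_1<i_2$.

For $l=0,1,2$, put $\zeta_{j,l}=\langle e_{j,i_l},z_\nu\rangle\ne0$ and $w_{j,l}=\log|\zeta_{j,l}|$. Let $\phi=\log(c_{j,i_1}/c_{j,i_0})$ and $\psi=\log(c_{j,i_2}/c_{j,i_1})$. By (7),
$$
\begin{aligned}
\xi_{j,0}:=w_{j,0}-w_{j,1}&\in J_{j,0}(s):=[\phi(s-1)-\log N,\ \phi(s)+\log N],\\
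\xi_{j,2}:=w_{j,1}-w_{j,2}&\in J_{j,2}(s):=[\psi(s)-\log N,\ \psi(s+1)+\log N].
\end{aligned}
$$
We call $(j,0),(j,1),(j,2)$ the $j$-th *triple*, and $(j,0),(j,2)$ its *outer* indices.

Fix $i_0,i_1,i_2$ and an outer index $u$. By (5), the intervals $J_u(s)$ for even $s$ are disjoint, have length at least $1$, and move to the right as $s$ grows.

*Step 2: a homogeneous box.* Once the indices $i_0,i_1,i_2$ are fixed for every $j$, the vector $\zeta\in\mathbb R^{3k}$ has the form $\Psi(a)b$, where $\Psi$ has rows $e_{j,i_l}^T\Phi$. Color $\nu$ by these indices and by the class of $\zeta$ in Lemma 7.

The number of colors is bounded independently of $t$. By the product Ramsey theorem, for each $T$ a large enough $t$ gives a monochromatic box $I_1\times\dots\times I_k$ with all $|I_j|=4T+5$. Let $\Pi$ and $G$ be the data of its class.

For each $j$, choose $\nu_j^*\in I_j$ that is not among the $2T+2$ values with the longest intervals, for either outer index $u$ of triple $j$. Let $\omega_u$ be the length of $J_u(\nu_j^*)$. At least $T+1$ intervals of length at least $\omega_u$ lie on one side of $J_u(\nu^*_j)$. Hence
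$$\text{for some }s\in I_j,\text{ the interval }J_u(s)\text{ is at distance at least }T\omega_u\text{ from }J_u(\nu_j^*).\tag{8}$$

Order the $2k$ outer indices by decreasing $\omega_u$, breaking ties arbitrarily. This order, $\Pi$ and $G$ range over finite sets. We restrict to an infinite set of values of $T$ for which all three are the same.

*Step 3: the shape of a relation.* Let $\mathcal C$ be the space of vectors in $\mathcal B_\Pi$ that also sum to zero on each triple. Let $\Gamma=\mathcal C\cap\operatorname{span}G$. By Lemma 7,
$$\dim\mathcal C-\dim\Gamma\le p.\tag{9}$$
For each $\gamma\in\Gamma$, the quantity
$$\langle\gamma,w\rangle=\sum_j(\gamma_{j,0}\,\xi_{j,0}-\gamma_{j,2}\,\xi_{j,2})$$
varies over the box by at most a constant $K_\gamma$ that does not depend on $T$.

**Claim.** *Let $0\ne\gamma\in\Gamma$. Let $u$ be the first outer index with $\gamma_u\ne0$, and let $j$ be its triple. Then all three entries of $\gamma$ on triple $j$ are non-zero.*

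The three entries sum to zero, so it suffices to show $\gamma_{j,0}\gamma_{j,2}>0$. Suppose instead that $\gamma_{j,0}\gamma_{j,2}\le0$. Start from $\nu^*$ and replace its $j$-th entry by the $s$ of (8).

Both $\xi_{j,0}$ and $\xi_{j,2}$ move in the same direction, so the $j$-th summand changes by at least $|\gamma_u|T\omega_u$ in absolute value. In the other triples, each $\xi_{u'}$ stays in one interval of length $\omega_{u'}$, and $\omega_{u'}\le\omega_u$ whenever $\gamma_{u'}\ne0$. Therefore
$$|\gamma_u|\,T\omega_u\le\|\gamma\|_1\,\omega_u+K_\gamma.$$
Since $\omega_u\ge1$, this fails for large $T$. The claim follows.

*Step 4: counting dimensions.* Form a bipartite multigraph whose vertices are the $k$ triples and the blocks of $\Pi$. Each of the $3k$ indices is an edge, directed from its triple to its block. Then $\mathcal C$ is the real cycle space of this graph, so
$$\dim\mathcal C\ge3k-(k+q)+1=2k-q+1.\tag{10}$$

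We show that $\dim\mathcal C\ge2\dim\Gamma$. Suppose $\Gamma\ne0$. Let $u$ be the first outer index that does not vanish identically on $\Gamma$. Let $j$ be its triple and $u'$ the other outer index of that triple. By the claim, $\gamma_u\ne0$ implies $\gamma_{u'}\ne0$ on $\Gamma$. So the projection of $\Gamma$ to triple $j$ is not the whole zero-sum plane. It is a line, spanned by a vector with three non-zero entries.

The projection of $\mathcal C$ to triple $j$ contains this line. It is spanned by projections of simple cycles, each of which has at most two non-zero entries there. So it has dimension two.

Replace $\mathcal C$ and $\Gamma$ by the kernels of these projections. Their dimensions drop by two and by one, respectively. The new $\mathcal C$ is the cycle space of the graph with vertex $j$ deleted. The new $\Gamma$ lies in it and still satisfies the claim. Repeating until $\Gamma=0$ proves that $\dim\mathcal C\ge2\dim\Gamma$ for the original spaces.

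With (9) and (10), this gives $p\ge\frac12\dim\mathcal C\ge k-\frac{q-1}2$. ∎

**Proof of Theorem 1.** By Lemma 1 and Theorem 2, only the upper bound on $\kappa$ remains. Suppose that $(k,t)$-grids exist for all $t$.

Cells are open, so the cell of each transversal contains a subspace $L$ from the dense set of Lemma 5. Choose $\tau$ strictly between the squared distances of the inliers and those of the outliers. Put $z=(\tau,P_{L^\perp})$, and put $g_x=(1,-xx^T)$ for each point $x$. Then
$$\langle g_x,z\rangle=\tau-\mathtt{dist}(x,L)^2,$$
which is negative on the transversal and positive on the other points. Theorem 3 gives
$$k\ \le\ \frac32h(d-2h)+d+\frac{h(h+1)}4+\frac12.$$
Since $2h\le\rho\le d/2$, we have $2h(d-2h)\le D$ and $\frac h4+\frac12\le\frac d2$. Hence $k\le\frac34D+\frac1{16}\rho^2+\frac32d$. ∎

For $r=2$ and $d\ge5$, Lemma 5 has $p=d-2$ and $q=d+1$. Together with the example in Section 4, this determines the threshold to within one:
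$$\lfloor3d/2\rfloor-3\le\kappa(2,d)\le\lfloor3d/2\rfloor-2.$$

## 6 Conclusion

For $1\ll r\ll d$, higher-degree Voronoi diagrams begin to save a power of $n$ over brute force at $(\frac34+o(1))\,r(d-r)$ outliers. Below that point, a constant fraction of all $k$-subsets can be outlier sets, and each becomes the unique optimum after a bounded number of inliers is added. This limits every algorithm that enumerates the cells. It is not a time lower bound for arbitrary algorithms.

Two questions remain. When $r$ and $d-r$ are comparable, our bounds differ by $3\rho^2/16+O(d)$, so the leading constant is not determined. Above the threshold, our saving $\delta$ comes from Ramsey's theorem and is very small. We do not know whether $\mathrm{cells}(n,k)=n^{\kappa+o(1)}$ for every fixed $k>\kappa$.

## References

1. S. Hashemian, M. S. Arvenaghi, E. Ardeshir-Larijani. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867.
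2. F. V. Fomin, P. A. Golovach, F. Panolan, K. Simonov. Refined complexity of PCA with outliers. ICML 2019.
3. Y. Dahiya, F. V. Fomin, F. Panolan, K. Simonov. Fixed-parameter and approximation algorithms for PCA with outliers. ICML 2021.
4. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.
5. K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
6. B. Leroux, L. Rademacher. Algebraic $k$-sets and generally neighborly embeddings. arXiv:1912.03875.
7. V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.
8. S. Kopparty, G. Moshkovitz, J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. arXiv:2002.09472.
9. A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197.
10. G. M. Bergman. The logarithmic limit-set of an algebraic variety. *Trans. Amer. Math. Soc.* 157, 1971.
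11. R. Bieri, J. R. J. Groves. The geometry of the set of characters induced by valuations. *J. Reine Angew. Math.* 347, 1984.
12. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.
13. P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
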